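\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bk}{\bar\kappa}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Rates for Linear Meta-Learning\\ with Any Number of Samples per Task}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear meta-learning, $t$ regression tasks in $d$ dimensions share an $r$-dimensional subspace, which must be estimated from $m$ samples per task. Alternating minimization has error proportional to the noise level, but its known guarantees need $m$ well above $r$ and about $dr^2$ samples in total. Moment methods work with fewer samples, but their error does not vanish with the noise. We analyze an alternating method with a decreasing ridge penalty, for every $m\ge1$ and every noise level. Its error is proportional to the noise as soon as $m\ge r+1$ and $(m-r)t$ exceeds $dr$, up to logarithms. We also prove a minimax lower bound. For incoherent tasks, the two bounds agree up to constants and a dimension-free additive term whenever $m\le r$ or the target error is below the noise level. Without noise they reveal a phase transition: as $\eps\to0$, the number of tasks needed for error $\eps$ scales as $\eps^{-2}$ for $m\le r-2$, as $\eps^{-2}/\log(1/\eps)$ for $m=r-1$, as $\eps^{-1}$ for $m=r$, and at most polylogarithmically for $m\ge r+1$.
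\end{abstract}

\section{Introduction}

Meta-learning is most useful when there are many tasks and each has very little data. Its basic linear model consists of $t$ regression tasks in $\R^d$, each with $m$ samples and noise variance $\sigma^2$, whose regressors lie in one unknown subspace of dimension $r$ \cite{Du,TJJ}. Once that subspace is known, a new task has only $r$ parameters.

We ask how far a large number of tasks can make up for a small number of samples in each. Given $m$ and $\sigma$, how many tasks are needed to learn the subspace to accuracy $\eps$?

Thekumparampil, Jain, Netrapalli and Oh \cite{TJNO} proved that alternating minimization (MLLAM) has nearly optimal error, proportional to $\sigma$. Their theorem requires $m\gtrsim r^2+r\log t$ and $mt\gtrsim\kappa dr^2$, where $\kappa$ is the condition number of the tasks. Later analyses of alternating methods lowered the first requirement, at low noise, to $(r+\log t)\log(1/\eps)$, and kept the $dr^2$ term \cite{Vas,SV}. The spectral estimator of \cite{Niu} needs only $m\ge2$ and is nearly optimal for well-conditioned tasks at constant noise, but it does not become exact as $\sigma\to0$. These results leave the optimal rate open when the noise is small and $m$ is close to or below $r$.

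\begin{table}[t]
\centering\small
\caption{Number of tasks for subspace error $\eps$. Here $s=\sigma^2/\lambda$ is the normalized noise variance of Section~\ref{sec:problem} and $T$ is defined in \eqref{eq:T}. The table assumes $s\le r$ and constant incoherence. The first four rows also assume a constant condition number and omit logarithms from the middle column. Our upper bounds omit an additive term $r\cdot\mathrm{polylog}$. The factor $\Lambda'$ is constant if $m\le r$ or $r\eps^2\le s$.}
\label{tab}
\begin{tabular}{lcc}
\toprule
\bf Algorithm & \bf Number of tasks & \bf Required samples per task\\
\midrule
Method of moments \cite{TJJ} & $\frac{dr^2}{m\eps^2}$ & $m\ge1$\\[3pt]
MLLAM \cite{TJNO} & $\frac dm\big(r^2+\frac{s}{\eps^2}\big)$ & $m\gtrsim r^2+(1+s)r\log t$\\[3pt]
AltGDmin \cite{SV} & $\frac dm\big(r^2+\frac{rs}{\eps^2}\big)$ & $m\gtrsim(r+\log t)\big(1+\frac{s}{r\eps^2}\big)\log\frac1\eps$\\[3pt]
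Spectral \cite{Niu} & $\frac{d}{\eps^2}\big(\frac rm+\frac{r^2}{m^2}\big)$ & $m\ge2$\\[3pt]
\midrule
Theorem~\ref{thm:upper}, $m>r$ & $\frac{d}{m-r}\big(r\log\frac1\eps+\frac s{\eps^2}\big)$ & $m\ge r+1$\\[3pt]
Theorem~\ref{thm:upper}, $m\le r$ & $T(\eps)$ & $m\ge1$\\[3pt]
Lower bound, Theorem~\ref{thm:lower} & $T(\eps)/\Lambda'$ & $m\ge1$\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent{\bf Contributions.}
We give an explicit function $T(\eps)$ of $d,r,m$ and $\sigma$ that governs the answer. A polynomial-time algorithm, which needs no initial point, reaches error $\eps$ with about $T(\eps)$ tasks (Theorem~\ref{thm:upper}). It obtains error proportional to $\sigma$ from $r+1$ samples per task, which is the smallest number possible. Compared with the main theorem of \cite{TJNO}, it also lowers the total sample size from $\kappa dr^2$ to $dr$ at constant incoherence, and it removes the incoherence and the logarithmic factors from the error. See Table~\ref{tab}.

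Theorem~\ref{thm:lower} is the corresponding lower bound. Together the two theorems show that the problem changes character near $m=r$. For example, at $m=r$ the optimal error scales as $\sqrt\sigma$ at low noise, and as $d/t$ without noise.

Earlier analyses of alternating methods estimate every regressor they use accurately, which is impossible with so few samples. We use instead the fact that the gradient at the ridge estimates is \emph{exactly} unbiased up to a scalar, however poor those estimates are. The penalty can then be chosen to control the variance.

\medskip\noindent{\bf Notations:}
$\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For a random scalar, vector or matrix, $\|Y\|_q=(\E\|Y\|^q)^{1/q}$. The letter $C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute constants unless stated otherwise. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

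\subsection{Related work}

\noindent{\bf Representation learning for meta-learning.}
The closest work is \cite{TJNO}, whose model we keep. Variants with a gradient step on the subspace appear in \cite{Col,TJNO2,NV}. At constant noise, Niu, Su, Xu and Yang \cite{Niu} proved upper and lower bounds that differ by $\sqrt\kappa$ and logarithms. We borrow their idea of drawing the tasks at random in the lower bound. Cai, Chakraborty and Kpotufe \cite{CCK} removed the factor $\sqrt\kappa$, with matching bounds for $m\gtrsim d$ and nearly matching bounds for $m\gtrsim r$, again treating the noise level as a constant. Both papers cover designs and link functions that we do not. Ding, Du and Fang \cite{DDF} obtain a nearly optimal rate by gradient descent, under an isometry assumption that needs $m\gtrsim d$.

\medskip\noindent{\bf Matrix sensing.}
The same model is known as low-rank column-wise sensing \cite{NV,Vas,SV}. A constant number of measurements per column is known to give consistent estimates \cite{KAS}. Thresholds just above the rank occur in the identifiability of matrix completion \cite{PBN} and in meta-learning of halfspaces \cite{Ali}.

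The components of our algorithm have precedents. Ridge estimates of latent vectors arise in probabilistic PCA \cite{TB}, decreasing penalties in reweighted least squares \cite{MF}, and our preconditioner in scaled gradient descent \cite{TMC}. The initialization combines within-task averaging \cite{Kong,Niu} with truncation \cite{NV}.

\section{Problem formulation}\label{sec:problem}

Task $i$ provides a design $X_i\in\R^{m\times d}$ and responses $y_i\in\R^m$.

\begin{assume}\label{a1}
There are an orthonormal $U^*\in\R^{d\times r}$ and fixed vectors $v_i\in\R^r$ such that
\[
y_i=X_i\theta_i+\sigma\xi_i,\qquad \theta_i=U^*v_i,\qquad i=1,\dots,t,
\]
where all the $X_i$ and $\xi_i$ are independent and standard Gaussian.
\end{assume}

\begin{assume}\label{a2}
The $r$-th eigenvalue of $M=\frac1t\sum_i\theta_i\theta_i^\top$ is at least $\lambda>0$, and $\max_i\|\theta_i\|^2\le\mu r\lambda$.
\end{assume}

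These are the assumptions of \cite{TJNO}, where $r\lambda$ is written $\lambda_r^*$. We put $s=\sigma^2/\lambda$, so that for constant $\mu$ the noise is as strong as the signal when $s\asymp r$. Let $\bk\in[1,\mu]$ be any number with $\tr M\le\bk r\lambda$. The choice $\bk=\mu$ is always valid. If $\lambda=\lambda_r(M)$, so is $\min(\mu,\kappa)$, where $\kappa=\lambda_1(M)/\lambda_r(M)$. The learner is given $r,\lambda,\mu,\bk$ and $\sigma$.

Our upper bounds control $\dist(U)=\|(I-U^*U^{*\top})U\|$. Our lower bound holds for the smaller loss $\dist_F(U)=\|(I-U^*U^{*\top})U\|_F/\sqrt r$ used in \cite{TJNO}. All results therefore apply to both losses.

\section{Main results}

Let $Z\in\R^{m\times r}$ be standard Gaussian. For $h>0$ define
\begin{equation}\label{eq:T}
\nu(h)=\E\tr\big[h(ZZ^\top+hI)^{-1}\big],\quad
\gamma(h)=\frac{m}{m+r+h},\quad
J(h)=\frac{\gamma(h)\nu(h)}h,\quad
T(\eps)=\frac{d}{\eps^2J(s+r\eps^2)} .
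\end{equation}
The number $\nu(h)$ counts the residual degrees of freedom of ridge regression with penalty $h$. Lemma~\ref{lem:closed} shows that
\begin{equation}\label{eq:closed}
\nu(h)\asymp
\begin{cases}
m-r+\min(r,\sqrt{rh}), & m\ge r,\\[2pt]
mh\log\big(1+1/(h+\sqrt{mh})\big), & m=r-1,\\[2pt]
mh/(r-m+h+\sqrt{mh}), & m\le r-2.
\end{cases}
\end{equation}
Throughout, $\eps\in(0,1/8]$, $\delta\in(0,1/2]$ and $K=\lfloor\log_2(1/\eps)\rfloor$.

\medskip\noindent\textbf{\textit{Alternating ridge regression}:}
We first state the guarantee with constants that depend on $\mu$. Theorem~\ref{thm:formal} in the appendix makes this dependence explicit.

\begin{thm}\label{thm:upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold, with any $m\ge1$ and $\sigma\ge0$. Put $\Lambda=1$ if $m\le r$, and $\Lambda=(s+Kr\eps^2)/(s+r\eps^2)\le K$ if $m>r$. There is $C_\mu$, depending only on $\mu$, such that if
\[
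t\ \ge\ C_\mu\Big[\Big(1+\frac{\log^6(1/\delta)}{d}\Big)\Lambda\,T(\eps)+rK^2\log^{12}\frac{(r+s)K}{\delta}\Big],
\]
then Algorithm~\ref{alg} returns $U$ with $\dist(U)\le\eps$ with probability at least $1-\delta$.
\end{thm}

\noindent{\bf Remark 1:} The second term does not involve $d$. Since $T(\eps)\ge dr/m$, it is of lower order whenever $d/m$ exceeds its logarithmic factor. The first term is matched by the next theorem.

\begin{thm}\label{thm:lower}
Let $d\ge2r$, $\mu\ge48$ and $t\ge Cr$. Put $\Lambda'=1$ if $m\le r$, and $\Lambda'=\log(e+r\eps^2/s)$ if $m>r$. Suppose an estimator has $\dist_F(U)\le\eps$ with probability at least $0.9$ on every instance satisfying Assumptions~\ref{a1} and~\ref{a2}. Then $t\gtrsim T(\eps)/\Lambda'$.
\end{thm}

\noindent{\bf Remark 2:} Both $\Lambda$ and $\Lambda'$ are at most $2$ if $m\le r$ or $Kr\eps^2\le s$. In the remaining range the bounds differ by the two logarithmic factors. For $m>r$ and $\sigma=0$ the lower bound is void.

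\medskip\noindent{\bf Remark 3:} For $m\ge r+1$ and $s\le m$ we have $\nu\ge m-r$ and $\gamma\gtrsim1$, so
\[
\Lambda T(\eps)\lesssim\frac d{m-r}\Big(\frac s{\eps^2}+r\log\frac1\eps\Big).
\]
After a burn-in of about $dr/(m-r)$ tasks, the error is therefore $O\big(\sigma\sqrt{d/(\lambda(m-r)t)}\big)$. The burn-in is necessary up to logarithms: take $s=r\eps^2\le1/r$ in Theorem~\ref{thm:lower}. For $m=r$ and $r\eps^2\le s\le r$, the optimal error is instead $(s/r)^{1/4}\sqrt{d/t}$. For $s\ge r$ we get $T(\eps)\asymp d\eps^{-2}(s/m+s^2/m^2)$, the rate of \cite{Niu,CCK}.

\medskip
The next corollary covers the range of $m$ treated in \cite{TJNO}, with absolute constants.

\begin{coro}\label{cor:large}
Let Assumptions~\ref{a1} and~\ref{a2} hold and let $m\ge\max(4r,s)$. Algorithm~\ref{alg} has $\dist(U)\le\eps$ with probability at least $1-\delta$ if
\[
mt\ge C\Big(d+\log\frac K\delta\Big)\Big(\frac s{\eps^2}+\mu r\Big(K+\frac{\bk r}m\Big)\Big)
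\quad\text{and}\quad
t\ge C\mu^2rK\log^6\frac{\mu(r+s)K}\delta .
\]
\end{coro}

\noindent{\bf Remark 4:} Up to logarithms, \cite[Theorem 1]{TJNO} assumes $m\gtrsim r^2+(1+s)r\log t$, $mt\gtrsim\kappa\mu dr(r+s)$ and a good initial point. Its formal version also assumes $t\gtrsim\mu^2r^3$. It gives error $\sqrt{\mu sd/(mt)}$ times logarithms. Corollary~\ref{cor:large} weakens each of these assumptions, up to logarithms, and gives error $\sqrt{sd/(mt)}$ in the stronger loss when $\log(K/\delta)\lesssim d$.

\medskip\noindent\textbf{\textit{The noiseless phase transition}:}
Substituting $s=0$ in \eqref{eq:T} and \eqref{eq:closed} gives the following.

\begin{coro}\label{cor:phase}
Let $\sigma=0$, $d\ge2r$, $t\ge Cr$ and $\delta=0.1$, and let $\mu\ge48$ be a constant. Up to constant factors and the additive term of Theorem~\ref{thm:upper}, the number of tasks necessary and sufficient for error $\eps$ is
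\[
\frac{dr(r-m+r\eps)}{m^2\eps^2}\ \ \text{if } m\le r-2,\qquad
\frac{d}{r\eps^2\log(1+\frac1{r\eps})}\ \ \text{if } m=r-1,\qquad
\frac d\eps\ \ \text{if } m=r.
\]
In the same sense, $\frac{dr}{m-r}\log\frac1\eps$ tasks are sufficient if $m\ge r+1$.
\end{coro}

\noindent{\bf Remark 5:} In particular, for $m\le r$ the minimax error stays positive at $\sigma=0$. The requirement $m\ge r+1$ in Remark~3 cannot be lowered.

\medskip
The upper bounds are proved in Appendix~\ref{app:upper} and the lower bound in Appendix~\ref{app:lower}.

\section{Alternating ridge regression}

Each round of Algorithm~\ref{alg} takes a fresh batch of tasks and fits their regressors in the current subspace by ridge regression. It then takes one preconditioned gradient step on the subspace. Both steps use the same samples, since a task with $r+1$ samples has none to spare.

In round $k$ the subspace error is at most $\rho_k=2^{-k}$. The part of a regressor that the subspace misses acts as extra noise, of variance at most $\mu r\rho_k^2$. The penalty is proportional to the total noise, so it decreases from round to round. The main costs are forming and diagonalizing one $d\times d$ matrix and solving one $r$-dimensional ridge problem per task.

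\begin{algorithm}[t]
\caption{Alternating ridge regression}\label{alg}
\begin{algorithmic}[1]
\State Divide every $y_i$ by $\sqrt\lambda$.
\State Shuffle the tasks and form disjoint batches $\cT_0,\dots,\cT_K$ with the sizes $n_k$ of \eqref{eq:nk}.
\State $\widehat M\gets\frac1{n_0m(m+1)}\sum_{i\in\cT_0}\mathbf 1\{\|y_i\|^2\le C_0m(\mu r+s)\}\,\big(X_i^\top y_iy_i^\top X_i-\|y_i\|^2I\big)$
\State $U\gets$ eigenvectors of the $r$ largest eigenvalues of $\widehat M$
\For{$k=1,\dots,K$}
\State $h\gets s/\mu+r4^{-k}$
\For{$i\in\cT_k$}
\State $Z_i\gets X_iU$, \quad $w_i\gets\arg\min_w\|y_i-Z_iw\|^2+h\|w\|^2$
\State $R_i\gets h(Z_iZ_i^\top+hI)^{-1}$, \quad $c_i\gets\frac1r\big[\tr R_i\cdot\tr(I-R_i)+\tr(R_i-R_i^2)\big]$
\EndFor
\State $G\gets(I-UU^\top)\sum_{i\in\cT_k}X_i^\top(y_i-Z_iw_i)w_i^\top\big/\sum_{i\in\cT_k}c_i$
\State $U\gets\mathrm{QR}\big(U+G(U^\top\widehat MU)^{-1}\big)$
\EndFor
\State \Return $U$
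\end{algorithmic}
\end{algorithm}

\section{Proof sketch for noiseless case}

This section is informal. Take $\lambda=1$, $\sigma=0$ and constant $\mu$.

\medskip\noindent{\bf $V$-update:}
Suppose $U$ has error $\rho$, so $h=r\rho^2$. Write a regressor as $\theta=Ua+b$ with $b\perp U$. Its ridge estimate $w$ has mean of order $\gamma a$ and variance $O(\gamma)$ in each direction. The residual $p=y-XUw$ has squared norm $O(h\nu)$.

\medskip\noindent{\bf $U$-update:}
Rotational invariance gives $\E[(I-UU^\top)X^\top pw^\top]=c\,ba^\top$, where $c=\E c_i\asymp\nu\gamma$ is the same for every task. Conditionally on $(XU,y)$, the main fluctuation is a Gaussian matrix. Its spectral norm costs a factor $\sqrt d$, where a Frobenius norm analysis would cost $\sqrt{dr}$.

\medskip\noindent{\bf Putting them together:}
With $n$ tasks the squared fluctuation is about $dh\nu\gamma/(nc^2)\asymp d/(nJ(h))$. Hence $T(\rho)$ tasks halve the error. If $m>r$, then $\nu\ge m-r$ and the cost of a halving stays bounded. If $m=r$, only the small singular values of $XU$ contribute to $\nu$. Then $\nu\asymp r\rho$, and a halving costs $d/\rho$.

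The lower bound produces the same quantity. Under a suitable bounded prior on the regressors, one task carries Fisher information $O(rJ(h))$ about the matrix $XU^*$ blurred at scale $\rho$.

\section{Conclusion}

The residual degrees of freedom of ridge regression govern the sample complexity of linear meta-learning. They identify $r+1$ as the number of samples per task at which the error starts to vanish with the noise, and they give the optimal rates below that threshold.

We have not closed the logarithmic gap for $m>r$ when the target error is above the noise level, and we do not claim an optimal dependence on $\mu$. Our proofs rely on Gaussian designs and on known values of $\lambda,\mu$ and $\sigma$. It would be useful to relax both.

\appendix
\section*{Appendix}

Appendix~\ref{app:upper} analyzes the algorithm and Appendix~\ref{app:lower} proves the lower bound. Both use the lemmas of Appendix~\ref{app:tech}, which depend on nothing else in the paper. For a standard Gaussian $Z\in\R^{m\times r}$ and $h>0$, we write
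\[
A=(ZZ^\top+hI)^{-1},\quad R=hA,\quad S=Z^\top AZ,\quad N=\tr R,\quad \gamma_Z=\frac{\tr S}r=\frac{m-N}r .
\]
The matrices $R$ and $S$ have eigenvalues in $[0,1]$, and $\nu=\E N$. We also put
\[
\bar\nu=1+\nu,\qquad \alpha=\nu/\bar\nu,\qquad \chi=\frac{h+r\mathbf 1\{m<4r\}}m,\qquad c=\frac1r\E\big[N(m-N)+\tr(R-R^2)\big].
\]
The function $\nu(h)$ increases and $\nu(h)/h$ decreases. Hence $J$ decreases, and $J(h/a)\le a^2J(h)$ for $a\ge1$.

\section{Analysis of Algorithm~\ref{alg}}\label{app:upper}

After the first step of the algorithm we may assume $\lambda=1$ and $\sigma^2=s$. For $\rho\in(0,1]$ and $\delta'\in(0,1/8]$, evaluate $\nu,\gamma,\alpha,\chi$ at $h=s/\mu+r\rho^2$ and set
\[
\varphi(\rho)=\frac{\mu h}{\rho^2\nu}\Big(1+\Big(\bk+\frac sh\Big)\chi\Big),\qquad
n(\rho,\delta')=C_1\Big[\Big(d+\log\frac1{\delta'}\Big)\varphi(\rho)+\frac{\mu^2r}{\alpha\gamma}\log^6\frac{\mu(r+s)}{\delta'}\Big].
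\]
The batch sizes are
\begin{equation}\label{eq:nk}
n_k=\lceil n(\rho_k,\delta_k)\rceil,\qquad \rho_k=2^{-k},\qquad \delta_k=\frac{\delta}{4(K+1-k)^2},\qquad 0\le k\le K.
\end{equation}
The proofs use these sizes only as lower bounds, so an implementation may replace $\nu$ by \eqref{eq:closed} and enlarge $C_1$.

\begin{thm}\label{thm:formal}
There are absolute constants $C_0,C_1$ such that, under Assumptions~\ref{a1} and~\ref{a2}, if $t\ge\sum_{k=0}^Kn_k$, then Algorithm~\ref{alg} returns $U$ with $\dist(U)\le\eps$ with probability at least $1-\delta$.
\end{thm}

\subsection{Proof of Theorem~\ref{thm:formal}}

For orthonormal $U$ let $P^\perp=I-UU^\top$ and $\Delta(U)=\|P^\perp M^{1/2}\|$. Since $M\succeq U^*U^{*\top}$, we have $\Delta(U)\ge\|P^\perp U^*\|=\dist(U)$. Tracking this weighted error is what removes the condition number.

We choose a small absolute constant $\eta$, then $C_0$, then $C_1$. Call a batch $\cT$ of size $n$ \emph{representative} if
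\[
(1-\eta)M\preceq\frac1n\sum_{i\in\cT}\theta_i\theta_i^\top\preceq(1+\eta)M .
\]

\begin{lemma}[Initialization]\label{lem:init}
Let $\cT_0$ be a fixed representative batch of size $n\ge n(1,\delta')$. With probability at least $1-\delta'$,
\begin{equation}\label{eq:Mhat}
-2\eta(M+I)\preceq\widehat M-M\preceq2\eta(M+I).
\end{equation}
On this event the initial $U$ has $\Delta(U)\le1/2$.
\end{lemma}

\begin{lemma}[One round]\label{lem:round}
Fix $\widehat M$ satisfying \eqref{eq:Mhat} and $U$ with $\Delta(U)\le\rho\le1/2$. Run one round with $h=s/\mu+r\rho^2$ on a fixed representative batch of size $n\ge n(\rho,\delta')$. With probability at least $1-\delta'$, the new iterate has $\Delta(U^+)\le\rho/2$.
\end{lemma}

Each $\cT_k$ is a uniformly random subset of its size. On the range of $M$, the matrices $M^{-1/2}\theta_i\theta_i^\top M^{-1/2}$ average to the identity and have norm at most $\mu r$. By Lemma~\ref{lem:tools}(a), $\cT_k$ is representative with probability at least $1-\delta_k$.

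Condition on a partition into representative batches. The data of different batches are then independent. Lemma~\ref{lem:init} and $K$ applications of Lemma~\ref{lem:round} give $\Delta(U)\le2^{-K-1}\le\eps$. The total failure probability is at most $2\sum_k\delta_k\le\delta$. \qed

\medskip\noindent{\bf Conventions for the two lemmas.}
Let $D=d+\log(1/\delta')$, and let $q$ be the smallest even integer with $q\ge\log(\mu(r+s)/\delta')$. ``With high probability'' means with probability at least $1-\delta'/100$. By Markov's inequality, $\|Y\|\le10e\|Y\|_q$ with high probability. We write $a\ll b$ if $a/b$ tends to $0$ as $C_1\to\infty$, uniformly in the problem parameters.

Put $n'=\alpha n$, so that $n\nu=n'\bar\nu$. We have $n'\gtrsim C_1q^6\mu^2r/\gamma$. Also $(q^6\mu^2r/\gamma)^{1/q}\lesssim1$, because $1/\gamma\le3(r+s)$. Therefore
\begin{equation}\label{eq:large}
n\gg D\varphi(\rho),\qquad n^{1-1/q}\ge (n')^{1-1/q}\gg q^6\mu^2r/\gamma .
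\end{equation}

\subsection{Analysis of the initialization}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $\tau^2=\mu r+s$ and $\tau_i^2=\|\theta_i\|^2+s\le\tau^2$, and let $\mathbb I_i$ be the indicator in the definition of $\widehat M$. Tasks with $\tau_i=0$ contribute nothing. For the others, $\zeta_i=\|y_i\|^2/\tau_i^2$ is chi-squared with $m$ degrees of freedom. Gaussian conditioning gives
\[
X_i^\top y_i=\zeta_i\theta_i+g_i,\qquad g_i\mid y_i\sim\mathcal N\big(0,\ \|y_i\|^2I-\zeta_i\theta_i\theta_i^\top\big).
\]
Consequently
\begin{equation}\label{eq:three}
X_i^\top y_iy_i^\top X_i-\|y_i\|^2I=(\zeta_i^2-\zeta_i)\theta_i\theta_i^\top+\zeta_i(g_i\theta_i^\top+\theta_ig_i^\top)+\big(g_ig_i^\top-\E[g_ig_i^\top\mid y_i]\big).
\end{equation}
Since $\nu\le m$, \eqref{eq:large} with $\rho=1$ gives
\begin{equation}\label{eq:n0}
n\gg D\,\frac{\tau^2}m\Big(1+\frac{\bk r+s}m\Big).
\end{equation}
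Let $Q=(M+I)^{-1/2}$ and $\tilde\theta_i=Q\theta_i$. These vectors lie in a space of dimension $r$, with $\|\tilde\theta_i\|^2\le\mu r$ and $\sum_i\tilde\theta_i\tilde\theta_i^\top\preceq2nI$. We bound the contribution of each term of \eqref{eq:three} to $Q(\widehat M-M)Q$.

\emph{First term.} Let $f_i$ be either $\mathbb I_i(\zeta_i^2-\zeta_i)/(m(m+1))$ or $\zeta_i^2/m^2$. In both cases $\|f_i\|_2\lesssim1$ and $\|f_i\|_q\lesssim q^2$. By Lemma~\ref{lem:tools}(b) and \eqref{eq:large},
\[
\Big\|\frac1n\sum_i(f_i-\E f_i)\tilde\theta_i\tilde\theta_i^\top\Big\|_q\lesssim\sqrt{\frac{q\mu r}n}+\frac{q^3\mu r}{n^{1-1/q}}\ll1 .
\]
We have $\E(\zeta_i^2-\zeta_i)=m(m+1)$, and $\mathbb I_i=1$ whenever $\zeta_i\le C_0m$. So the first choice of $f_i$ has $|\E f_i-1|\lesssim1/C_0$. With high probability, the first term is thus within $3\eta/2$ of $QMQ$. The second choice gives $\|\sum_i\zeta_i^2\tilde\theta_i\tilde\theta_i^\top\|\lesssim nm^2$ with high probability.

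\emph{Second term.} Given the $y_i$, the matrix $\sum_i\mathbb I_i\zeta_iQg_i\tilde\theta_i^\top$ is centered Gaussian. On the last event, its bilinear form at unit vectors has variance $\lesssim nm^3\tau^2$. By Lemma~\ref{lem:tools}(c), its contribution is $\lesssim\sqrt{D\tau^2/(nm)}\ll1$ with high probability.

\emph{Third term.} The variables $\mathbb I_i\|y_i\|^2$ are at most $C_0m\tau^2$, and their sum has mean at most $2nm(\bk r+s)$. Since $n\ge\mu\log(1/\delta')$, Chernoff's bound shows that the sum is $\lesssim nm(\bk r+s)$ with high probability. Then $\sum_i\mathbb I_i\|y_i\|^4\lesssim nm^2\tau^2(\bk r+s)$. By Lemma~\ref{lem:tools}(d) and \eqref{eq:n0}, the contribution is, with high probability,
\[
\lesssim\sqrt{\frac{D\tau^2(\bk r+s)}{nm^2}}+\frac{D\tau^2}{nm}\ll1 .
\]

This proves \eqref{eq:Mhat}. Its upper inequality gives $\lambda_{r+1}(\widehat M)\le2\eta$. For a unit vector $x\perp U$, its lower inequality then gives $(1-2\eta)x^\top Mx\le4\eta$. Hence $\Delta(U)\le1/2$.
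\end{proof}

\subsection{Analysis of update on $V$}

Work under the hypotheses of Lemma~\ref{lem:round}, fix one task, and drop its index. Put
\[
a=U^\top\theta,\qquad b=P^\perp\theta,\qquad \omega^2=\|b\|^2+s,\qquad \beta=\|a\|^2/r+\omega^2/h .
\]
Since $\|b\|^2\le\rho^2\mu r$, we have $\omega^2\le\mu h$ and $\beta\le2\mu$. Over a representative batch, $\|a\|^2$ and $\|b\|^2$ have averages at most $2\bk r$ and $2r\rho^2$. Hence
\begin{equation}\label{eq:beta}
\frac1n\sum_i\beta_i\lesssim\bk+s/h .
\end{equation}

Let $Z=XU$ and $g=(Xb+\sigma\xi)/\omega$. These are independent and standard Gaussian, and $y=Za+\omega g$. Gaussian conditioning gives
\[
XP^\perp=gb^\top/\omega+\Xi,
\]
where $\Xi$ is independent of $(Z,g)$ and has independent centered Gaussian rows with covariance at most $I$. If $\omega=0$, take $g$ to be an independent standard Gaussian vector and read $b/\omega$ as $0$.

The ridge estimate and its residual $p=y-Zw$ are
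\[
w=w^\circ+\omega Z^\top Ag,\qquad p=p^\circ+\omega Rg,\qquad\text{where } w^\circ=Sa,\quad p^\circ=RZa .
\]
Expanding the product gives
\begin{equation}\label{eq:decomp}
P^\perp X^\top pw^\top=\Xi^\top pw^\top+\frac b\omega(g^\top p^\circ)w^{\circ\top}+bu^\top,
\qquad u=(g^\top Rg)w+(g^\top p^\circ)Z^\top Ag .
\end{equation}
The first two terms are centered. Averaging over $g$ and then using rotational invariance of $Z$,
\begin{equation}\label{eq:unbiased}
\E u=\E[NS+Z^\top ARZ]\,a=ca .
\end{equation}

\begin{lemma}\label{lem:moments}
Let $\|\cdot\|_{j,*}$ be the $L_j$ norm conditional on the singular values of $Z$. For $j\ge2$ and fixed $x\in\R^r$,
\begin{align*}
\|p\|_{j,*}&\lesssim\sqrt{j\mu hN},\\
\|\langle x,w-\gamma_Za\rangle\|_{j,*}&\lesssim j\|x\|\sqrt{\beta\gamma_Z(1-\gamma_Z)},
&\|w\|_{j,*}&\lesssim j\sqrt{\mu r\gamma_Z},\\
\|\langle x,u\rangle\|_{j,*}&\lesssim j^2(N+\sqrt N)\sqrt{\gamma_Z}\,\big(|\langle x,a\rangle|+\sqrt\mu\|x\|\big),
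&\|u\|_{j,*}&\lesssim j^2(N+\sqrt N)\sqrt{\mu r\gamma_Z}.
\end{align*}
The bounds on $p$ and $w$ also hold for $p^\circ$ and $w^\circ$.
\end{lemma}

\begin{proof}
For a standard Gaussian vector $g'$, a matrix $L$ and a traceless symmetric matrix $L_0$, we have $\|Lg'\|_j\lesssim\sqrt j\|L\|_F$ and $\|g'^\top L_0g'\|_j\lesssim j\|L_0\|_F$. The norm and direction of $g'$ are independent. So a uniform unit vector $o\in\R^r$ satisfies
\[
\|Lo\|_j\lesssim\sqrt{j/r}\,\|L\|_F,\qquad \|o^\top L_0o\|_j\lesssim j\|L_0\|_F/r .
\]
Given its singular values, $Z$ is invariant under right rotations. In terms of those singular values one checks
\[
\|R\|_F^2\le N,\quad \|RZ\|_F^2\le hN,\quad \|S-\gamma_ZI\|_F^2\le r\gamma_Z(1-\gamma_Z),\quad h\|AZ\|_F^2=\tr(S-S^2)\le r\gamma_Z(1-\gamma_Z).
\]
The first two inequalities bound $p$ and $p^\circ$. The last two, with polarization for the bilinear form, give
\[
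\|x^\top(S-\gamma_ZI)a\|_{j,*}\lesssim j\|x\|\|a\|\sqrt{\gamma_Z(1-\gamma_Z)/r},\qquad
\|x^\top Z^\top Ag\|_{j,*}\lesssim j\|x\|\sqrt{\gamma_Z(1-\gamma_Z)/h}.
\]
These give the directional bounds on $w$ and $w^\circ$. For $u$, apply Cauchy--Schwarz with $\|g^\top Rg\|_{j,*}\lesssim jN$ and $\|g^\top p^\circ\|_{j,*}\lesssim j\sqrt{\mu hN}$. The bounds on Euclidean norms follow by summing squares over a basis.
\end{proof}

\subsection{Analysis of update on $U$}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\Gamma=U^\top MU$ and $\widehat\Gamma=U^\top\widehat MU$. Since $\dist(U)\le1/2$, we have $\Gamma\succeq\frac34I$. By \eqref{eq:Mhat},
\begin{equation}\label{eq:precond}
\|\Gamma^{1/2}\widehat\Gamma^{-1}\Gamma^{1/2}-I\|\lesssim\eta .
\end{equation}
Let $B=P^\perp U^*(U^\top U^*)^{-1}$. Then $b_i=Ba_i$ and $P^\perp M^{1/2}=BU^\top M^{1/2}$, so $\|B\Gamma^{1/2}\|=\Delta(U)\le\rho$. The columns of $U+G\widehat\Gamma^{-1}$ span the range of $U^+$. Therefore
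\begin{equation}\label{eq:next}
\Delta(U^+)\le\|M^{1/2}-(U+G\widehat\Gamma^{-1})U^\top M^{1/2}\|=\|(B-G\widehat\Gamma^{-1})\Gamma^{1/2}\| .
\end{equation}
By \eqref{eq:precond} and \eqref{eq:next}, it suffices to prove
\begin{equation}\label{eq:goal}
\|G\Gamma^{-1/2}-B\Gamma^{1/2}\|\lesssim\eta\rho .
\end{equation}

A tilde on a vector in $\R^r$ now denotes multiplication by $\Gamma^{-1/2}$, a matrix of norm at most $2$. Representativeness gives $\|\frac1n\sum_i\tilde a_i\tilde a_i^\top-I\|\le\eta$. By \eqref{eq:decomp},
\begin{equation}\label{eq:G}
\Big(\sum_ic_i\Big)G\Gamma^{-1/2}
=\underbrace{\sum_i\Xi_i^\top p_i\tilde w_i^\top}_{E_1}
+\underbrace{\sum_i\frac{b_i}{\omega_i}(g_i^\top p_i^\circ)\tilde w_i^{\circ\top}}_{E_2}
+B\Gamma^{1/2}\underbrace{\sum_i\tilde a_i\tilde u_i^\top}_{E_3}.
\end{equation}
We use Lemma~\ref{lem:moments} together with Lemma~\ref{lem:wishart}(iii) and (iv). In particular $c\asymp\nu\gamma$, so $nc\asymp n'\bar\nu\gamma$.

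\emph{The terms $E_1$ and $E_2$.} Given all $(Z_i,g_i)$, the matrix $E_1$ is centered Gaussian. Its bilinear form at unit vectors has variance at most $\|V\|$, where $V=\sum_i\|p_i\|^2\tilde w_i\tilde w_i^\top$. For a unit vector $x$, conditional Cauchy--Schwarz gives
\[
\E\|p\|^2\langle x,\tilde w\rangle^2\lesssim\mu h\,\E\big[N\gamma_Z^2\langle x,\tilde a\rangle^2+\beta N\gamma_Z(1-\gamma_Z)\big]\lesssim\mu h\nu\gamma^2\big(\langle x,\tilde a\rangle^2+\beta\chi\big).
\]
With \eqref{eq:beta}, this yields $\|\E V\|\lesssim nc^2\rho^2\varphi(\rho)$. Each summand of $V$ has $L_q$ norm
\[
\lesssim q^3\mu^2hr\|N\gamma_Z\|_q\lesssim q^5\mu^2hr\,\alpha^{1/q}\bar\nu\gamma .
\]
By \eqref{eq:large}, the last term in Lemma~\ref{lem:tools}(b) is thus
\[
\lesssim q^6\mu^2hr(n')^{1/q}\bar\nu\gamma\lesssim nh\nu\gamma^2\lesssim nc^2\rho^2\varphi(\rho).
\]
Hence $\|V\|\lesssim nc^2\rho^2\varphi(\rho)$ with high probability. Lemma~\ref{lem:tools}(c) then gives $\|E_1\|\lesssim c\rho\sqrt{nD\varphi(\rho)}\ll nc\rho$ with high probability. The same argument applies to $E_2$: condition on the $Z_i$ only, use $\|b_i\|\le\omega_i$, and replace $(p,w)$ by $(p^\circ,w^\circ)$.

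\emph{The term $E_3$.} By \eqref{eq:unbiased}, $\|\E E_3-ncI\|\le\eta nc$. Lemma~\ref{lem:moments} gives
\[
\E\tilde u\tilde u^\top\preceq C\nu\bar\nu\gamma(\tilde a\tilde a^\top+\mu I),\qquad
\|\tilde a\tilde u^\top\|_q\lesssim q^4\mu r\,\alpha^{1/q}\bar\nu\sqrt\gamma .
\]
Since $\|\tilde a\|^2\lesssim\mu r$, both matrix variances in Lemma~\ref{lem:tools}(b) are $\lesssim n\mu^2r\nu\bar\nu\gamma$. Thus
\[
\frac{\|E_3-\E E_3\|_q}{nc}\lesssim\sqrt{\frac{q\mu^2r}{n'\gamma}}+\frac{q^5\mu r}{(n')^{1-1/q}\sqrt\gamma}\ll1 .
\]

\emph{The normalization.} We have $\E c_i=c$ and $0\le c_i\le2N_i\gamma_{Z_i}$. So $\E c_i^2\lesssim\nu\bar\nu\gamma^2$ and $\|c_i\|_q\lesssim q^2\alpha^{1/q}\bar\nu\gamma$. The scalar case of Lemma~\ref{lem:tools}(b) gives
\[
\Big\|\frac1{nc}\sum_ic_i-1\Big\|_q\lesssim\sqrt{q/n'}+q^3(n')^{1/q-1}\ll1 .
\]
Substituting these estimates in \eqref{eq:G} proves \eqref{eq:goal} with probability at least $1-\delta'$.
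\end{proof}

\subsection{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor:large}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants in this proof may depend on $\mu$. Let $h_k=s+r\rho_k^2$, which is comparable to the penalty in round $k$. All the $\gamma(h_k)$ are comparable to $\gamma_0=m/(m+r+s)$. Put
\[
f_k=\frac1{\rho_k^2J(h_k)}\gtrsim\frac{r+s}{\gamma_0\nu(h_k)},\qquad \ell=\log\frac{(r+s)K}\delta,\qquad D'=d+\log^6\frac1\delta .
\]
Then $df_K\asymp T(\eps)$ and $\varphi(\rho_k)\lesssim f_k$. Using $1/\alpha=1+1/\nu$ and $r\log^6(r+s)\lesssim d(r+s)$, we get
\[
n_k\lesssim\big(d+\log^6(1/\delta_k)\big)f_k+r\ell^6/\gamma_0 .
\]

Let $J^\circ$ be as in Lemma~\ref{lem:closed}. Suppose first that $J^\circ(h_K)\ge\gamma_0(m-r)_+/h_K$, as is always the case for $m\le r$. Then \eqref{eq:reg} gives $f_k\lesssim2^{k-K}f_K$, so the first terms sum to $O(D'f_K)$.

Otherwise $m>r$, and $f_k\lesssim(s/\rho_k^2+r)/(\gamma_0(m-r))$, with both sides comparable at $k=K$. The first terms then sum to
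\[
\lesssim\frac{D's/\eps^2+Kdr}{\gamma_0(m-r)}+\frac{Kr\ell^6}{\gamma_0}\lesssim D'\Lambda f_K+\frac{Kr\ell^6}{\gamma_0}.
\]
Finally, $f_K\gtrsim(r+s)^2/m^2$ because $\nu\le m$. By the AM--GM inequality,
\[
Kr\ell^6/\gamma_0\lesssim rK^2\ell^{12}+r(r+s)^2/m^2\lesssim rK^2\ell^{12}+T(\eps).
\]
So $\sum_kn_k\le t$, and Theorem~\ref{thm:formal} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:large}]
Here $\nu\ge m-r\ge3m/4$, $\alpha\gamma\gtrsim1$ and $\chi=h/m$. Using $s\le m$ and $\bk\le\mu$,
\[
\varphi(\rho)\lesssim\frac{s+\mu r\rho^2}{m\rho^2}\Big(1+\frac{\bk r\rho^2}m\Big)\lesssim\frac1m\Big(\frac s{\rho^2}+\mu r+\frac{\mu\bk r^2\rho^2}m\Big).
\]
Sum over $\rho=\rho_k$, use $\log(1/\delta_k)\lesssim\log(K/\delta)$, and apply Theorem~\ref{thm:formal}.
\end{proof}

\section{Analysis of the lower bound}\label{app:lower}

Rescale so that $\lambda=1/4$. The noise variance is then $s_0=s/4$. A Gaussian prior would violate Assumption~\ref{a2} for large $t$, so we draw the $v_i$ independently from the density
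\[
\pi(v)\propto\psi(v)^k,\qquad \psi(v)=\Big(1-\frac{\|v\|^2}{2k+2}\Big)_+,\qquad k=r+4 .
\]
This is the law of $r$ coordinates of a uniform point on the sphere of radius $\sqrt{2k+2}$ in $\R^{r+2k+2}$. Hence $v$ is $O(1)$-sub-Gaussian, $\E vv^\top\succeq\frac23I$, and $\|v\|^2\le12r=48r\lambda$. By covariance concentration \cite[Theorem 4.6.1]{Ver}, Assumption~\ref{a2} holds with probability at least $0.9$ when $t\ge Cr$. Also $\psi(v)\sim\mathrm{Beta}(k+1,r/2)$, so $\E\psi^{-4}\le(3/2)^4$.

For $s_0>0$ and $u\in[0,1/4]$, let $p_u(y\mid Z)$ be the density of
\[
y=\sqrt{1-u}\,Zv+\sqrt{s_0+u\|v\|^2}\,\xi ,
\]
where $Z$ and $\xi$ are standard Gaussian, $v\sim\pi$, and the three are independent. Define $\Phi(u)=\E\|\nabla_Z\log p_u(y\mid Z)\|_F^2$.

\begin{lemma}\label{lem:fisher}
$\Phi(u)\lesssim rJ(s_0+ru)$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix an orthogonal matrix $[U_0,U_\perp]$ with $U_0\in\R^{d\times r}$. Let $x=16\eps^2\le1/4$, let $H\in\R^{(d-r)\times r}$ be a uniformly random orthonormal matrix, and put
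\[
U^*=\sqrt{1-x}\,U_0+\sqrt x\,U_\perp H .
\]
We bound the mutual information $\mathcal I$ between $H$ and the data from both sides.

\emph{Information needed.} Given the estimate $U$, let $\widehat H$ be the projection of $U_\perp^\top UU^\top U_0/\sqrt{x(1-x)}$ onto the Frobenius ball of radius $\sqrt r$. At $U=U^*$ this equals $H$. With probability at least $0.8$, we have $\|UU^\top-U^*U^{*\top}\|_F\le\eps\sqrt{2r}$. In that case $\|\widehat H-H\|_F\le\sqrt r/2$, so $\langle\widehat H,H\rangle\ge r/2$. The inner product is always at least $-r$. Hence $\E\langle\widehat H,H\rangle\ge r/5$.

Realize $H$ as the polar factor of a standard Gaussian matrix $Y$. Then $\E[Y\mid H]=a_0H$, where $a_0=\frac1r\E\tr(Y^\top Y)^{1/2}$. By H\"older's inequality,
\[
a_0^2\ge\frac{(\E\tr Y^\top Y)^3}{r^2\,\E\tr(Y^\top Y)^2}=\frac{(d-r)^2}{d+1}\gtrsim d .
\]
Jensen's inequality gives $\E e^{\langle L,H\rangle}\le e^{\|L\|_F^2/(2a_0^2)}$ for fixed $L$. As in \cite{XR}, the Donsker--Varadhan inequality now gives $br/5\le\mathcal I+b^2r/(2a_0^2)$ for every $b>0$. Thus $\mathcal I\gtrsim dr$.

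\emph{Information available.} Assume first that $s>0$. Let $\mathbb P_H$ be the law of one task given $H$. Let $\mathbb Q$ be the law under which $X$ is standard Gaussian and $y\sim p_x(\cdot\mid XU_0)$. It does not depend on $H$, so $\mathcal I\le t\sup_H\mathrm{KL}(\mathbb P_H\|\mathbb Q)$.

Run an Ornstein--Uhlenbeck process from $Z_0=XU^*$ with independent driving noise. Parametrize it so that $Z_u$ has correlation $\sqrt{1-u}$ with $Z_0$. Then $y$ has density $p_u(\cdot\mid Z_u)$ given $Z_u$, and $(XU_0,XU^*,y)$ has the law of $(Z_x,Z_0,y)$. De Bruijn's identity \cite[Proposition 5.2.2]{BGL} states that relative entropy to the Gaussian decreases along this process at a rate equal to the relative Fisher information. Apply it to the law of $Z_0$ given $y$, and average over $y$:
\[
\mathrm{KL}(\mathbb P_H\|\mathbb Q)=I(Z_0;y)-I(Z_x;y)=\int_0^x\frac{\Phi(u)}{2(1-u)}\,du\lesssim r\int_0^{\eps^2}J(s+ru)\,du .
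\]
The last step uses Lemma~\ref{lem:fisher} and the monotonicity and scaling of $J$. The bound extends to $s=0$, because both laws converge weakly as $s\downarrow0$ and relative entropy is jointly lower semicontinuous.

By Lemma~\ref{lem:closed}, the part $J^\circ$ contributes $O(\eps^2J(s+r\eps^2))$ to the integral. If $m>r$, the other part contributes
\[
\lesssim\gamma(s+r\eps^2)\,\frac{m-r}r\log\Big(1+\frac{r\eps^2}s\Big)\lesssim\Lambda'\eps^2J(s+r\eps^2).
\]
Hence $dr\lesssim\mathcal I\lesssim tr\Lambda'\eps^2J(s+r\eps^2)$, which is the claim. \qed

\subsection{Proof of Lemma~\ref{lem:fisher}}

Let $h=s_0+ru$. Dividing $y$ by $\sqrt{1-u}$ does not change $\Phi$. So write $y=Zv+e$, where $e=\omega\xi$ and $\omega^2=(s_0+u\|v\|^2)/(1-u)$.

Let $F(v,e)$ be the joint density of $(v,e)$. For a function $f(v,e)$, put $[f]=\int f(v,y-Zv)\,dv$. The density of $y$ given $Z$ is $p=[F]$, and $\nabla_Zp=-[\nabla_eF\,v^\top]$. If $f$ is $C^1$ and compactly supported in $v$, its total $v$-derivative integrates to zero. This gives
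\begin{equation}\label{eq:ibp}
[\nabla_vf]=Z^\top[\nabla_ef],\qquad\text{and hence}\qquad[\nabla_ef]=[\mathcal Df]\quad\text{for }\ \mathcal D=A(Z\nabla_v+h\nabla_e).
\end{equation}
Whenever $\nabla_Zp=[F\,Y]$ for a matrix function $Y$, the score equals $\E[Y\mid y,Z]$, and so $\Phi\le\E\|Y\|_F^2$. We use two such representations.

\emph{First representation.} We have $\nabla_e\log F=-\xi/\omega$ and $\nabla_v\log F=av$, where
\[
a=-\frac k{(k+1)\psi}+\frac{u(\|\xi\|^2-m)}{s_0+u\|v\|^2}.
\]
By \eqref{eq:ibp} we may take $Y=-aAZvv^\top+hA\xi v^\top/\omega-AZ$. Note that $\E a^2\|v\|^4\lesssim r^2+m$ and $\|v\|^2/\omega^2\le12r/h$. The direction of $v$ is uniform and independent of $(\|v\|,\xi,Z)$. Therefore
\[
\Phi(u)\lesssim\E\big[(r+m/r)\|AZ\|_F^2+rh\tr A^2\big].
\]
Now $h\tr A^2\le\tr A$ and $\|AZ\|_F^2\le\min(\tr A,r/h)$. If $m\ge2r$, also $m/h\le2\tr A$. It follows that
\begin{equation}\label{eq:first}
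\Phi(u)\lesssim r\nu(h)/h .
\end{equation}

\emph{Second representation.} Take $u=0$, so that $\omega^2=h=s_0$. The prior satisfies $\nabla_v(\psi F)=-vF$. Applying \eqref{eq:ibp} repeatedly,
\[
\nabla_Zp=[\nabla_e\nabla_v^\top(\psi F)]=[\nabla_e\nabla_e^\top(\psi F)]Z=[\mathcal D\mathcal D^\top(\psi F)]Z .
\]
In the coordinates $(v,\xi)$ we have $\mathcal D=L\nabla$, where $L=A\,(Z,\sqrt hI)$ and $LL^\top=A$. So we may take $Y=L\mathcal HL^\top Z$, with
\[
\mathcal H=\frac{\nabla^2(\psi F)}F=\begin{pmatrix}\frac k{(k+1)\psi}vv^\top-I& v\xi^\top\\ \xi v^\top&\psi(\xi\xi^\top-I)\end{pmatrix}.
\]
This matrix is independent of $Z$. Its bilinear form at fixed unit vectors has second moment $O(1)$, by sub-Gaussianity and $\E\psi^{-4}\lesssim1$. Summing over the entries of $Y$ and using Lemma~\ref{lem:wishart}(iii),
\[
\Phi(0)\lesssim\E\|L\|_F^2\|L^\top Z\|_F^2=\E[N(m-N)]/s_0\lesssim rJ(s_0).
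\]
The Ornstein--Uhlenbeck semigroup satisfies $\nabla P_\tau f=e^{-\tau}P_\tau\nabla f$. By Cauchy--Schwarz it does not increase Fisher information, so
\begin{equation}\label{eq:second}
\Phi(u)\le\Phi(0)\lesssim rJ(s_0).
\end{equation}

\emph{Combining the bounds.} Return to $h=s_0+ru$. If $s_0\ge r$, then $h\asymp s_0$ and \eqref{eq:second} suffices. If $s_0<r$ and $m\ge r/4$, then $\gamma(h)\gtrsim1$ and \eqref{eq:first} suffices. In the remaining case, \eqref{eq:closed} gives $J(s_0)\asymp m^2/r^2\asymp J(h)$, and \eqref{eq:second} suffices again. \qed

\section{Technical lemmas}\label{app:tech}

\begin{lemma}[Known concentration results]\label{lem:tools}\
\begin{enumerate}
\item[(a)] Suppose a finite family of positive semidefinite $r\times r$ matrices has average $I$ and norms at most $L$, and let $\eta\in(0,1)$. The average of $n$ of them, sampled without replacement, is within $\eta$ of $I$ with probability at least $1-2re^{-\eta^2n/(3L)}$.
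\item[(b)] Let $Y_i$ be independent random $r\times r$ matrices, $q\ge\max(2,\log r)$, and $L=(\sum_i\E\|Y_i\|^q)^{1/q}$. Then
\[
\Big\|\sum_i(Y_i-\E Y_i)\Big\|_q\lesssim\sqrt q\,\Big(\Big\|\sum_i\E Y_iY_i^\top\Big\|+\Big\|\sum_i\E Y_i^\top Y_i\Big\|\Big)^{1/2}+qL .
\]
If the $Y_i$ are positive semidefinite, then $\|\sum_iY_i\|_q\lesssim\|\sum_i\E Y_i\|+qL$.
\item[(c)] Let $Y$ be a centered Gaussian matrix with at most $d$ rows and columns, and suppose $\operatorname{Var}(x^\top Yx')\le v$ for all unit $x,x'$. With probability at least $1-\delta$, $\|Y\|\lesssim\sqrt{vD}$, where $D=d+\log(1/\delta)$.
\item[(d)] Let $g_i\in\R^d$ be independent centered Gaussian vectors with covariances at most $v_iI$. With probability at least $1-\delta$, $\|\sum_i(g_ig_i^\top-\E g_ig_i^\top)\|\lesssim(D\sum_iv_i^2)^{1/2}+D\max_iv_i$.
\end{enumerate}
\end{lemma}

Part (a) follows from \cite[Theorem 2.2]{Tro}. Part (b) is \cite[Theorem A.1]{CGT}, after symmetrization and Hermitian dilation. Parts (c) and (d) are the Gaussian tail bound and Bernstein's inequality, applied on $1/4$-nets of the sphere \cite[Sections 2.8 and 4.4]{Ver}.

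\begin{lemma}[Residual degrees of freedom]\label{lem:wishart}
For all integers $m,r,j,k\ge1$ and all $h>0$:
\begin{enumerate}
\item[(i)] $\nu^2+(r-m+h-1)\nu\le hm\le\nu^2+(r-m+h+1)\nu$;
\item[(ii)] $\E N^{j+1}\le(\nu+2j)\,\E N^j$;
\item[(iii)] $\E[N^j\gamma_Z^k]\le\alpha(2j\bar\nu)^j(Ck\gamma)^k$, and $\E[N\gamma_Z(1-\gamma_Z)]\lesssim\nu\gamma^2\chi$;
\item[(iv)] $c\asymp\nu\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Direct differentiation in $Z$ gives
\[
\langle Z,AZ\rangle=m-N,\quad h\operatorname{div}(AZ)=N(r-m+N)-\tr(R-R^2),\quad h\langle\nabla N,AZ\rangle=-2\tr(R^2-R^3).
\]
For $j\ge0$, Gaussian integration by parts for the field $N^jAZ$ therefore yields
\begin{equation}\label{eq:stein}
hm\,\E N^j=\E\big[N^{j+2}+(r-m+h)N^{j+1}-N^j\tr(R-R^2)-2jN^{j-1}\tr(R^2-R^3)\big].
\end{equation}
The case $j=0$ reads
\begin{equation}\label{eq:stein0}
hm=\E N^2+\E\tr R^2+(r-m+h-1)\nu,\qquad\text{or equivalently}\qquad rc=(r+h)\nu-hm .
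\end{equation}

(i) The left inequality follows from \eqref{eq:stein0}. For the right one, let $z_1^\top$ be the first row of $Z$ and let $Z'$ consist of the other rows. The Schur complement formula gives
\begin{equation}\label{eq:schur}
\nu=m\,\E R_{11}=m\,\E\,\frac h{h+hz_1^\top(Z'^\top Z'+hI)^{-1}z_1}.
\end{equation}
The second term of the denominator has mean $r-m+1+\E\tr[h(Z'Z'^\top+hI)^{-1}]$. By eigenvalue interlacing this is at most $r-m+1+\nu$. Now apply Jensen's inequality.

(ii) Use $\tr(R-R^2)\le N$ and $\tr(R^2-R^3)\le N^2$ in \eqref{eq:stein}. Then use $\nu\E N^j\le\E N^{j+1}$ and (i). For $j\ge0$ this gives
\[
\E N^{j+2}+(r-m+h-1-2j)\E N^{j+1}\le hm\,\E N^j\le(\nu+r-m+h+1)\E N^{j+1},
\]
which rearranges to (ii).

(iii) By (ii), $\E N^j\le\alpha(2j\bar\nu)^j$. Also
\[
\gamma_Z\le\min\Big(1,\frac mr,\frac{\|Z\|_F^2}{rh}\Big)\le3\gamma\max\Big(1,\frac{\|Z\|_F^2}{mr}\Big),
\]
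so $\E\gamma_Z^k\le(Ck\gamma)^k$. Since $\gamma_Z$ is a decreasing function of $N$, we have $\E[N^j\gamma_Z^k]\le\E N^j\,\E\gamma_Z^k$. This proves the first bound.

If $m<4r$ or $h\ge m$, then $\gamma\chi\gtrsim1$, and the second bound follows from the first. Otherwise $\gamma\gtrsim1$, $\nu\ge3m/4$, and
\[
\E[N(1-\gamma_Z)]\le\frac{mh}r\E\tr(Z^\top Z)^{-1}=\frac{mh}{m-r-1}\lesssim\nu\gamma^2\chi .
\]

(iv) We have $c\le2\E[N\gamma_Z]\lesssim\nu\gamma$. If $(r+h)\nu\ge2hm$, then \eqref{eq:stein0} gives $c\ge\nu/2$.

Otherwise let $W=ZZ^\top-rI$. This is a sum of $r$ independent centered matrices, and
\[
\E\tr W=0,\qquad \E\tr W^2=mr(m+1),\qquad \E\tr W^3=mr(m^2+3m+4).
\]
Since $(r+h)A=I-WA$, \eqref{eq:stein0} and Cauchy--Schwarz give
\[
\frac{rc}h=-\E\tr(WA)=\frac{\E\tr(W^2A)}{r+h}\ge\frac{(\E\tr W^2)^2}{(r+h)\,\E\tr[W^3+(r+h)W^2]}\gtrsim\frac{r\gamma m}{r+h}\ge\frac{r\gamma\nu}{2h}.\qedhere
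\]
\end{proof}

\begin{lemma}[Closed form]\label{lem:closed}
The estimates \eqref{eq:closed} hold. Define $J^\circ=J$ if $m\le r$, and $J^\circ(h)=\gamma(h)r/(h+\sqrt{rh})$ if $m>r$. Then $J(h)\asymp J^\circ(h)+\gamma(h)(m-r)_+/h$, and
\begin{equation}\label{eq:reg}
J^\circ(s+r\rho^2)\lesssim\frac{\rho'}\rho\,J^\circ(s+r\rho'^2)\qquad\text{for }0<\rho\le\rho'\le1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $m_0=\min(m,r)$ and $z=z(h)=h+\sqrt{m_0h}$. For $m\le r-2$, solving the two quadratic inequalities in Lemma~\ref{lem:wishart}(i) gives \eqref{eq:closed}.

Let $m\in\{r-1,r\}$ and $mh\ge1$. The same inequalities give $\nu\gtrsim mh/z$, and either $\nu\le2$ or $\nu^2/2+h\nu\le mh$. Since $mh/z\ge1/2$, we get $\nu\asymp mh/z$. This agrees with \eqref{eq:closed}.

Let $m\in\{r-1,r\}$ and $mh<1$. We have $h\nu'(h)=\nu-\E\tr R^2$. By \eqref{eq:stein0} and $N^2\ge\tr R^2$, also $2\E\tr R^2\le mh+(1-r+m)\nu$. Thus
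\[
(\nu/h)'\ge-\frac m{2h}\quad\text{if }m=r-1,\qquad(\nu/\sqrt h)'\ge-\frac m{2\sqrt h}\quad\text{if }m=r.
\]
Integrate from $h$ to $1/m$, where $\nu\lesssim1$. This gives $\nu\lesssim mh\log(e/(mh))$ and $\nu\lesssim\sqrt{mh}$, respectively.

For the reverse bounds, split $z_1$ in \eqref{eq:schur} along the kernel of $Z'$ and its complement. The denominator is at most $h+Y_0+hY_1$, where $Y_0\sim\chi^2_{r-m+1}$ is independent of $Y_1=z_1^\top(Z'^\top Z')^\dagger z_1$. By Hotelling's formula, $Y_1$ has the law of a ratio $\chi^2_{m-1}/\chi^2_{r-m+2}$ of independent variables. So $Y_1\le Cm$ with probability at least $1/2$, and $\nu\gtrsim mh\,\E(Y_0+mh)^{-1}$. This has the required order in both cases.

Let $m>r$. Then $\nu=m-r+\nu^\top$, where $\nu^\top$ is the same quantity for an $r\times m$ matrix. Deleting columns increases it, so $\nu^\top\lesssim rh/z$ by the square case. Lemma~\ref{lem:wishart}(i) gives $\nu^\top\gtrsim rh/(m-r+z)$. Since $rh/z\le z$, it follows that $\nu\asymp m-r+rh/z$. This completes the proof of \eqref{eq:closed} and of the formula for $J$.

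For \eqref{eq:reg}, let $h=s+r\rho^2$ and $h'=s+r\rho'^2$. Then $\gamma(h)\asymp\gamma(h')$, $\sqrt{h'}\le(\rho'/\rho)\sqrt h$, and $m_0\rho'^2\le\sqrt{m_0h'}$. If $m\ne r-1$, then $J^\circ\asymp\gamma m_0/(r-m_0+z)$. The bound $h'\le h+(r-m_0)+\sqrt{m_0h'}$ gives
\[
r-m_0+z(h')\lesssim\frac{\rho'}\rho\big(r-m_0+z(h)\big),
\]
as required. If $m=r-1$, then $r\le2m$, so $h'\le h+2\sqrt{mh'}$ and $z(h')\lesssim(\rho'/\rho)z(h)$. In this case $J^\circ\asymp\gamma m\log(1+1/z)$, and \eqref{eq:reg} follows because $z\log(1+1/z)$ is increasing.
\end{proof}

\end{document}
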